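# Approximate Capacity of Totally Asynchronous Linear Networks with Delay and Bounded Terminal Alphabets

Claude

*Autonomous unpublished manuscript*

*Abstract*—Network alignment schemes for acyclic networks with delay assume that all sources agree on where a block begins. We study these networks, with fixed time-invariant linear operations at the intermediate nodes, when the sources have no common clock (total asynchronism). There are $K$ sessions, and each terminal sends or receives at most $s$ symbols of $\mathbb F_p$ per time slot. For fixed $p$ and $s$, we show that the Shannon capacity region is within a factor $O(\log^2K)$ of the region achieved when every source switches independently among a few convolutional precoders. The factor does not depend on the topology, the kernels or the delays, and its order is optimal. Indeed, for $p=2$, $s=1$ and all transfer functions non-zero, the supremum of the sum capacity is $(\frac14+o(1))\ln K\log_2K$, against $1$ for the switching scheme and $K/2$ with a common clock. When $K\ge3$ and all transfer matrices are square and non-singular, every session can attain half of its interference-free rate if and only if time-invariant convolutional precoders align the interference exactly. Finally, for $s=3$, no algorithm approximates the asynchronous symmetric capacity to within a factor smaller than $K/\ln^3K$. The main tool is a structure theorem for the entropy rate of a sum of independent stationary processes.

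## I. INTRODUCTION

Network coding [1] lets intermediate nodes combine the symbols they receive. If the combinations are linear and time-invariant and the links have integer delays, the network acts as a matrix of polynomials in a delay variable $D$ [2]. Several unicast sessions then interfere as they would on a wireless channel. Das et al. [4] therefore applied interference alignment [3] to delay-free networks. Bavirisetti, Abhinav, Prasad and Rajan [5] extended the method to networks with delay, using a finite-field Fourier transform and a cyclic prefix. They observed that delays can make alignment possible with time-invariant local encoding kernels (LEKs), and they asked about larger min-cuts, more sessions and general demands.

For three sessions of min-cut one, finite sets of feasibility conditions were found in [6] without delay, and in [7] with delay and block time-varying LEKs. Constant channels over extension fields were studied in [8].

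In the time-invariant scheme of [5] the intermediate nodes need no clock, but the sources do, since their blocks must line up to within the cyclic prefix. An unknown and arbitrary delay on the link leaving a source removes this common reference. This paper asks what the network can carry in that case, and how much of the gain from alignment remains.

The resulting model is known as *total asynchronism*. Its capacity is known for multiple-access channels [9]–[11] and for the collision channel [12]. For interference channels there are a multi-letter expression and inner bounds [13], [14]. The offsets in [15] play a different role, as the alignment scheme there makes use of them. We know of no earlier capacity approximation that covers general asynchronous linear networks.

We obtain the following results, all for fixed time-invariant LEKs and totally asynchronous sources. The converses allow arbitrary non-linear codes.

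- For every such network, the capacity region is within a factor $24p^2s^3\ln(pK)(s+\ln 2K)$ of an explicit linear region whose description involves no block length (Theorem 2). This extends to general demands.
- For binary networks with one input per source and one output per sink, we find the exact envelope of the capacity regions over all networks with a given interference pattern. It shows that the order $\log^2K$ cannot be reduced (Theorem 3).
- For $K\ge3$ and non-singular transfer matrices, half the min-cut is achievable only through exact convolutional alignment. Otherwise the symmetric capacity falls short by an amount bounded below in terms of $p$ and $s$ alone (Theorem 4). For min-cut one this becomes a subfield test (Corollary 1).
- For $s=3$, it is undecidable whether the symmetric capacity equals $1$ or is at most $(\ln K)^3/K$ (Theorem 5).

The general converse rests on Theorem 1. It says that a sum of independent stationary processes nearly fills some convolutional code, outside which the summands have little entropy in total. For scalar processes the closest results are the binary entropy power inequality of Shamai and Wyner [16] and the convolution theorem of Lindenstrauss, Meiri and Peres [17]. From these we take the idea of conditioning each summand on its own past. For vector processes there are infinitely many convolutional codes, of unbounded memory, and the new step is to find the right one with a bound independent of its memory. The form of the statement resembles Hochman's inverse theorem in $\mathbb R^d$ [18]. The polynomial Freiman–Ruzsa theorem [19] also produces subgroups from slow entropy growth, but not shift-invariant ones.

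Undecidability is known for the solvability of general network coding problems [20] and for the capacity of synchronous Gaussian networks [21]. Encoding polynomial equations in networks goes back to [22]. Here the delay variable becomes the parameter in Hilbert's tenth problem over $\mathbb F_p(D)$.

Section II sets up the model, and Section III contains the structure theorem. Section IV treats the capacity region, Section V half the min-cut, and Section VI computability. Section VII discusses the scope of the results. The longer proofs are in the appendices.

*Notations:* $\mathbb F=\mathbb F_p$ is a prime field and $\mathbb F(D)$ is its field of rational functions. Rates and entropies are in symbols of $\mathbb F$. The binary entropy function, in bits, is $h$. For a two-sided process $Z$, we write $Z^{(t)}$ for its value at time $t$, $Z^{(<0)}$ for its past and $Z^J$ for its values on an interval $J$. The delay acts by $(DZ)^{(t)}=Z^{(t-1)}$. Subspaces and dimensions are over $\mathbb F(D)$ unless stated otherwise.

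## II. SYSTEM MODEL

There are $K\ge2$ sessions, and sink-$j$ demands the message of source-$j$. As in [2], [5], the outputs are

$$Y_j=M_{jj}X_j+I_j,\qquad I_j=\sum_{i\ne j}M_{ij}X_i, \tag{1}$$

where the transfer matrix $M_{ij}$ from source-$i$ to sink-$j$ is a $\nu_j\times\mu_i$ matrix over $\mathbb F[D]$. These matrices are known to all terminals. The *width* of the network is $s=\max_{i,j}\{\mu_i,\nu_j\}$.

A network over $\mathbb F_{p^m}$ is regarded as a network over $\mathbb F$ by expanding its symbols in a basis, as in [8]. This multiplies the width by $m$. Every array of polynomial matrices arises from an acyclic network, up to a common delay: take a node for each input, a node for each output, and a link of suitable delay for each monomial.

*A. Sources without a common clock*

A code has a block length $n$. Source-$i$ has independent messages $W_{i,b}$, $b\in\mathbb Z$, each uniform on a set of size at least $p^{nR_i}$. A fixed encoder maps $W_{i,b}$ to $n$ input vectors, which are sent from time $\tau_i+bn$ onwards.

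The offsets $\tau_i$ are independent of each other and of the messages, and are uniform on $\{0,\dots,n-1\}$. The encoders do not depend on them. Sink-$j$ knows $\tau=(\tau_1,\dots,\tau_K)$ and estimates each $W_{j,b}$ from a finite window of $Y_j$, of any length.

A rate tuple is achievable if the probability of error per message can be made arbitrarily small. The *capacity region* $\mathcal C$ is the closure of the set of achievable tuples. The *symmetric capacity* $C_{\rm sym}$ is the largest $R$ with $(R,\dots,R)\in\mathcal C$.

*B. Entropy rates*

Let $\bar H$ denote entropy rate. For jointly stationary finite-alphabet processes, put $\bar H(Z|S)=\bar H(Z,S)-\bar H(S)$. We use the standard identities [26]

$$\bar H(Z|S)=H(Z^{(0)}|Z^{(<0)},S)=\lim_n\tfrac1nH(Z^{[0,n)}|S)=\inf_n\tfrac1nH(Z^{[0,n)}|S), \tag{2}$$

where conditioning on $S$ means conditioning on the entire process.

If $A$ is a matrix of Laurent polynomials, then $\bar H(AZ|Z)=0$. If $g$ is a non-zero Laurent polynomial, then $\bar H(Z|gZ)=0$, because a window of $Z$ is determined by the same window of $gZ$ and boundedly many further symbols. Hence $AZ$ and $A'Z$ are interchangeable in entropy rates whenever $A$ and $A'$ have the same row space.

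For a subspace $\Lambda$ of row vectors, we may therefore write $\Lambda Z$ for the output of any polynomial basis of $\Lambda$. The function $\Lambda\mapsto\bar H(\Lambda Z)$ is monotone and subadditive. If $Z$ takes values in $\mathbb F^\nu$, then

$$\bar H(\Lambda Z)\le\dim\Lambda,\qquad \bar H(Z|\Lambda Z)\le\nu-\dim\Lambda. \tag{3}$$

For independent stationary inputs $X_1,\dots,X_K$, define

$$r_j=\bar H(Y_j)-\bar H(I_j).$$

Then $0\le r_j\le\bar H(M_{jj}X_j)\le\bar H(X_j)$. The following lemma is the analogue of the stationary-input converse in [11].

*Lemma 1:* If $R\in\mathcal C$ and $\epsilon>0$, there are independent stationary inputs with $r_j\ge R_j-\epsilon$ for all $j$.

*Proof:* See Appendix A. ∎

## III. SUMS OF INDEPENDENT STATIONARY PROCESSES

We want to bound the entropy rate of a sum from below by studying one time slot, given the past of every summand. Done directly, this fails. A linear combination of the present symbols may be almost determined by the past although its entropy rate is large, for example when one coordinate is a delayed copy of another.

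The next lemma removes this difficulty. If every scalar filter sees much entropy, then after one common change of coordinates every combination of the present symbols is unpredictable.

*Lemma 2:* Let $(Z_i,S_i)$, $1\le i\le N$, be stationary finite-alphabet processes, with $Z_i$ taking values in $\mathbb F^r$. Let $\theta>r\kappa>0$, and suppose that

$$\sum_i\bar H(\lambda Z_i|S_i)\ge\theta\quad\text{for every non-zero }\lambda\in\mathbb F[D,D^{-1}]^{1\times r}.$$

Then there is an invertible $r\times r$ matrix $A$ over $\mathbb F[D,D^{-1}]$ such that

$$\sum_iH\big(c\,(AZ_i)^{(0)}\,\big|\,(AZ_i)^{(<0)},S_i\big)\ge\kappa\quad\text{for every non-zero }c\in\mathbb F^{1\times r}. \tag{4}$$

*Proof:* See Appendix B. ∎

For $N\ge1$ and $0<\eta\le1$, define

$$\kappa(N,\eta)=p^2\ln(pN)\Big(s+\ln\frac1\eta\Big),\qquad B(N,\eta)=2s^2\kappa(N,\eta). \tag{5}$$

*Lemma 3:* Let $(\xi_i,\mathcal F_i)$, $1\le i\le N$, be independent pairs, where $\xi_i\in\mathbb F^r$, $r\le s$, and $\mathcal F_i$ is arbitrary side information. If $\sum_iH(c\xi_i|\mathcal F_i)\ge\kappa(N,\eta)$ for every non-zero $c\in\mathbb F^{1\times r}$, then

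$$H\Big(\sum_i\xi_i\,\Big|\,\mathcal F_1,\dots,\mathcal F_N\Big)\ge r-\eta.$$

*Proof:* See Appendix C. ∎

*Theorem 1:* Let $Z_1,\dots,Z_N$ be independent stationary processes with values in $\mathbb F^\nu$, $\nu\le s$, and let $Z=\sum_iZ_i$. For every $0<\eta\le1$ there is a subspace $\Lambda\subseteq\mathbb F(D)^{1\times\nu}$ such that

$$\sum_i\bar H(\Lambda Z_i)\le B(N,\eta),\qquad \bar H(Z|\Lambda Z)\ge\nu-\dim\Lambda-\eta. \tag{6}$$

*Proof:* Write $\kappa=\kappa(N,\eta)$ and start with $\Lambda=0$. As long as some $\lambda\notin\Lambda$ satisfies $\sum_i\bar H(\lambda Z_i|\Lambda Z_i)<2s\kappa$, add it to $\Lambda$. This stops after at most $s$ steps, and the chain rule gives the first inequality.

Let $r=\nu-\dim\Lambda$. The second inequality is trivial if $r=0$. Otherwise, let the rows of an $r\times\nu$ polynomial matrix $C$ span a complement of $\Lambda$, and put $S_i=\Lambda Z_i$. By the stopping rule, Lemma 2 applies to $(CZ_i,S_i)$ with $\theta=2s\kappa$. With the resulting matrix $A$, set

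$$\xi_i=(ACZ_i)^{(0)},\qquad\mathcal F_i=\big((ACZ_i)^{(<0)},S_i\big).$$

By (2) and Lemma 3,

$$\bar H(Z|\Lambda Z)\ge\bar H(ACZ|S_1,\dots,S_N)\ge H\Big(\sum_i\xi_i\,\Big|\,\mathcal F_1,\dots,\mathcal F_N\Big)\ge r-\eta.\qquad∎$$

*Remark 1:* The rows of $\Lambda$ are the parity checks of a convolutional code. The first inequality in (6) bounds the total entropy of the syndromes. By (3), the second says that the sum has nearly the largest possible entropy given its syndrome. No ergodicity or bound on memory is assumed.

## IV. THE CAPACITY REGION

*A. Switching among convolutional precoders*

A subspace $V_i\subseteq\mathbb F(D)^{\mu_i}$ describes a time-invariant convolutional precoder: the source sends $Gu$, where the columns of $G$ form a polynomial basis of $V_i$. The choice $V_i=0$ means silence.

Let $V_1,\dots,V_K$ be *independent* random subspaces, each with finitely many values, and consider the tuples satisfying

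$$0\le R_j\le\mathbb E\Big[\dim\sum_iM_{ij}V_i-\dim\sum_{i\ne j}M_{ij}V_i\Big],\qquad1\le j\le K. \tag{7}$$

Let $\mathcal R$ be the closure of the union of these sets over all such random subspaces.

*Lemma 4:* $\mathcal R\subseteq\mathcal C$. The points of $\mathcal R$ are approached by $\mathbb F$-linear codes that have zero error for every value of the offsets.

*Proof:* See Appendix D. ∎

*B. The converse*

We associate a space of receive filters with each sink and a chain of precoders with each source. Fix independent stationary inputs.

*Lemma 5:* For every $j$ and every $0<\eta\le1$, there is a subspace $\Lambda_j$ such that

$$\bar H(\Lambda_jM_{jj}X_j)\ge r_j-\eta,\qquad\sum_{i\ne j}\bar H(\Lambda_jM_{ij}X_i)\le B(K,\eta). \tag{8}$$

*Proof:* Apply Theorem 1 to the summands of $I_j$. This gives the second inequality, together with

$$\bar H(I_j)\ge\bar H(\Lambda_jI_j)+\nu_j-\dim\Lambda_j-\eta.$$

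By (3) and subadditivity,

$$\bar H(Y_j)\le\bar H(\Lambda_jI_j)+\bar H(\Lambda_jM_{jj}X_j)+\nu_j-\dim\Lambda_j.$$

Subtracting gives the first inequality. ∎

For $u\ge0$, let $V_i(u)$ be the common kernel of all rows $\lambda$ with $\bar H(\lambda X_i)\le u$. These subspaces decrease with $u$, and $V_i(u)=0$ for $u\ge1$.

*Lemma 6:* For every subspace $\Gamma$ of row vectors,

$$\bar H(\Gamma X_i)\le u\ \Longrightarrow\ \Gamma V_i(u)=0\ \Longrightarrow\ \bar H(\Gamma X_i)\le su.$$

*Proof:* The first implication follows from monotonicity. If $\Gamma V_i(u)=0$, then $\Gamma$ lies in the span of at most $s$ rows $\lambda$ with $\bar H(\lambda X_i)\le u$. The second implication follows from subadditivity. ∎

*Theorem 2:* For every network (1) with $K$ sessions and width $s$ over $\mathbb F_p$, the totally asynchronous capacity region satisfies

$$\mathcal R\subseteq\mathcal C\subseteq\gamma\,\mathcal R,\qquad\gamma=24p^2s^3\ln(pK)\,(s+\ln2K).$$

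This remains true if each $V_i$ in (7) is restricted to a chain of at most $s+1$ nested subspaces.

*Proof:* See Appendix E. ∎

*Remark 2:* Theorem 2 also holds with $K$ sources and any finite number of sinks, each demanding any subset of the $K$ messages. Replace each sink by one copy per demanded message, and impose (7) at every copy. The proofs treat the sinks one at a time, and the random subspaces in Appendix E do not depend on the sinks. In Appendix D the union bound is taken over the sinks as well.

*C. Binary networks of width one*

Suppose that $s=1$ and all $M_{jj}\ne0$, and let $\mathcal N_j=\{i\ne j:M_{ij}\ne0\}$. With $a_i=\Pr(V_i\ne0)$, condition (7) reads

$$R_j\le a_j\prod_{i\in\mathcal N_j}(1-a_i).$$

These are the rates of a collision channel [12]. Thus, whatever its delays and LEKs, the network is within the factor $\gamma$ of a collision channel. For $p=2$ the best possible gain can be found exactly. Let $\psi(x)=1-2h^{-1}(x)$, where $h^{-1}:[0,1]\to[0,\frac12]$.

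*Theorem 3:* Let $p=2$, $s=1$ and $M_{jj}\ne0$ for all $j$.

1) Every $R\in\mathcal C$ lies in $[0,1]^K$ and satisfies

$$\prod_{i\in\mathcal N_j}\psi(R_i)\ge\psi(1-R_j),\qquad1\le j\le K. \tag{9}$$

2) If $R\in[0,1]^K$ satisfies all of (9) strictly, then $R\in\mathcal C$ for some such network with the same sets $\mathcal N_j$.

3) Over the networks with all $M_{ij}\ne0$, the supremum of the sum capacity is $(\frac14+o(1))\ln K\log_2K$ as $K\to\infty$.

*Proof:* See Appendix F. ∎

*Remark 3:* When all $M_{ij}\ne0$, the sum rate in $\mathcal R$ is at most the probability that exactly one source is active, and hence at most $1$. So the order $\log^2K$ in Theorem 2 is optimal. With a common clock, the network with $M_{jj}=D$ and all other $M_{ij}=1$ has sum rate $K/2$, since all sources can transmit in the even slots [3].

## V. ACHIEVING HALF THE MIN-CUT

In this section $K\ge3$ and every $M_{ij}$ is a non-singular $s\times s$ matrix. A session operating alone has rate $s$, which is its min-cut when the inputs of the source are counted as a cut. For $i\ne j$ we have $r_i\le\bar H(X_i)\le\bar H(I_j)\le s-r_j$. Hence $C_{\rm sym}\le s/2$.

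*Theorem 4:* There is a constant $\delta_0>0$, depending only on $p$ and $s$, such that the following are equivalent whenever $K\ge3$ and all $M_{ij}$ are non-singular $s\times s$ matrices.

1) $C_{\rm sym}=s/2$.

2) $C_{\rm sym}\ge s/2-\delta_0$.

3) The width $s$ is even, and there are subspaces $V_i,U_j\subset\mathbb F(D)^s$ of dimension $s/2$ with

$$M_{ij}V_i=U_j\quad(i\ne j),\qquad M_{jj}V_j\oplus U_j=\mathbb F(D)^s. \tag{10}$$

*Proof:* See Appendix G. ∎

Thus long blocks, asymptotic alignment and non-linear codes cannot reach half the min-cut unless fixed filters already do so.

Now consider the setting of [5], in which each $M_{ij}$ is a non-zero scalar polynomial over $\mathbb F_q$, $q=p^m$. Then $s=m$, and $\mathbb F(D)^s$ is identified with $\mathbb F_q(D)$. The bipartite graph joining source-$i$ to sink-$j$ for $i\ne j$ is connected. Rescale the inputs and outputs by non-zero elements of $\mathbb F_q(D)$ so that the gains on a spanning tree of this graph equal $1$. This does not affect the solvability of (10).

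The rescaled cross gains generate a field between $\mathbb F(D)$ and $\mathbb F_q(D)$. By Galois theory it equals $\mathbb F_{p^d}(D)$ for some $d\mid m$.

*Corollary 1:* In this scalar setting, with $K\ge3$, half an $\mathbb F_q$-symbol per slot is asynchronously achievable for every session if and only if $m/d$ is even and no rescaled direct gain lies in $\mathbb F_{p^d}(D)$. In particular, it is never achievable when $m$ is odd.

*Proof:* See Appendix H. ∎

*Example 1:* Take the three-session network of [5, Example 2] over $\mathbb F_{64}=\mathbb F_2(\beta)$, $\beta^6=\beta+1$. Let $\beta_1,\beta_2,\beta_3$ be the LEKs on its three short paths, and set the others to $1$. After division by $D^5$,

$$M_{12}=m_1,\quad M_{23}=m_2,\quad M_{31}=m_3,\qquad m_k=1+\beta_kD^{-2},$$

and the remaining gains are $1$. With $V=V_1$, (10) reduces to $m_1m_2m_3V=V$ and $V\oplus m_kV=\mathbb F_{64}(D)$ for each $k$. So $\mathbb F_{2^d}$ is generated by the elementary symmetric functions of the $\beta_k$.

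For the values chosen in [5], $\beta_1+\beta_2+\beta_3=1+\beta+\beta^3+\beta^5$. This is not in $\mathbb F_8$, which is spanned by $1$, $\beta^3+\beta^4$ and $1+\beta+\beta^2+\beta^3$. Hence $d\in\{2,6\}$, and half rate is impossible without a clock.

Choose instead the conjugates $(\beta_1,\beta_2,\beta_3)=(\beta^9,\beta^{18},\beta^{36})$, which lie in $\mathbb F_8\setminus\mathbb F_2$. Then $d=1$, and the same graph over the same field achieves half rate with binary convolutional precoders and no clock.

## VI. COMPUTING THE CAPACITY

The description of $\mathcal R$ involves no block length, but it does involve a search over subspaces of $\mathbb F(D)^{\mu_i}$. For $s=1$ that search is trivial. For $s=3$ it cannot be replaced by any effective procedure.

We use the theorem of Pheidas [23] for odd $p$ and Videla [24] for $p=2$: *no algorithm decides whether a finite system of polynomial equations with coefficients in $\mathbb F_p[D]$ has a solution in $\mathbb F_p(D)$.*

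*Theorem 5:* Fix a prime $p$. From any such system one can compute a network over $\mathbb F_p$, with $\mu_i=2$, $\nu_j=3$ and a single non-zero entry in each $M_{jj}$, whose asynchronous symmetric capacity satisfies

$$C_{\rm sym}=1\ \text{ if the system is solvable},\qquad C_{\rm sym}\le\frac{(\ln K)^3}{K}\ \text{ otherwise}.$$

The number $K$ of sessions can be made arbitrarily large. Consequently, no algorithm returns a rational number $\hat C$ with $\hat C\le C_{\rm sym}<\hat C\,K/(\ln K)^3$ for all networks of this form with sufficiently many sessions.

*Proof:* See Appendix I. ∎

*Remark 4:* Every network of this form has $1/(eK)\le C_{\rm sym}\le1$. The lower bound follows from (7) by letting each source use its whole space with probability $1/K$ and be silent otherwise. So the factor in Theorem 5 is optimal up to a power of $\ln K$.

## VII. DISCUSSION

For fixed $p$ and $s$, everything that coding at the terminals can achieve without a common clock is captured, up to a factor $O(\log^2K)$, by time-invariant filtering and independent switching. Alignment by filters survives, and by Corollary 1 it can still give a sum rate linear in $K$.

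The results have three limits. First, the offsets range over a whole block. If they stay bounded while the block length grows, the inputs need not be stationary and our converses do not apply. Second, the LEKs are time-invariant. Third, we have not optimized the dependence of $\gamma$ on $p$ and $s$, so Theorem 2 is informative only when $K$ is large compared with both. Finding the best dependence on these two parameters remains open.

## REFERENCES

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[3] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] A. Das, S. Vishwanath, S. Jafar and A. Markopoulou, "Network coding for multiple unicasts: An interference alignment approach," *Proc. IEEE ISIT*, 2010.

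[5] T. D. Bavirisetti, G. Abhinav, K. Prasad and B. S. Rajan, "A transform approach to linear network coding for acyclic networks with delay," arXiv:1103.3882.

[6] C. Meng, A. K. Das, A. Ramakrishnan, S. A. Jafar, A. Markopoulou and S. Vishwanath, "Precoding-based network alignment for three unicast sessions," arXiv:1305.0868.

[7] T. D. Bavirisetti, A. Ganesan, K. Prasad and B. S. Rajan, "Precoding based network alignment using transform approach for acyclic networks with delay," arXiv:1310.2809.

[8] S. R. Krishnamurthy and S. A. Jafar, "On the capacity of the finite field counterparts of wireless interference networks," arXiv:1304.7745.

[9] G. Sh. Poltyrev, "Coding in an asynchronous multiple-access channel," *Probl. Inf. Transm.*, vol. 19, 1983.

[10] J. Y. N. Hui and P. A. Humblet, "The capacity region of the totally asynchronous multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

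[11] S. Verdú, "Multiple-access channels with memory with and without frame synchronism," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[12] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[13] E. Calvo, J. R. Fonollosa and J. Vidal, "On the totally asynchronous interference channel with single-user receivers," *Proc. IEEE ISIT*, 2009.

[14] K. Moshksar and A. K. Khandani, "Totally asynchronous interference channels," arXiv:1001.0716.

[15] M. Torbatian, H. Najafi and M. O. Damen, "Asynchronous interference alignment," arXiv:1101.0275.

[16] S. Shamai and A. D. Wyner, "A binary analog to the entropy-power inequality," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[17] E. Lindenstrauss, D. Meiri and Y. Peres, "Entropy of convolutions on the circle," *Ann. of Math.*, vol. 149, 1999.

[18] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$," arXiv:1503.09043.

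[19] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[20] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[21] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[22] R. Dougherty, C. Freiling and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[23] T. Pheidas, "Hilbert's tenth problem for fields of rational functions over finite fields," *Invent. Math.*, vol. 103, 1991.

[24] C. R. Videla, "Hilbert's tenth problem for rational function fields in characteristic 2," *Proc. Amer. Math. Soc.*, vol. 120, 1994.

[25] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

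[26] E. Glasner, *Ergodic Theory via Joinings*. American Mathematical Society, 2003.

[27] S. G. Langton, "Valuative criteria for families of vector bundles on algebraic varieties," *Ann. of Math.*, vol. 101, 1975.

[28] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, 1957.

## APPENDIX A
## PROOF OF LEMMA 1

It suffices to treat an achievable tuple $R$. Take a code with error probability at most $\epsilon'\le\frac12$. Its input processes are independent, and the uniform offsets make them stationary.

Let $W$ consist of $L$ consecutive messages of source-$j$. Let $J$ be an interval of length $Ln+O(1)$ containing their decoding windows for all offsets. Fano's inequality gives

$$I(W;Y_j^J|\tau)\ge L\big((1-\epsilon')nR_j-h(\epsilon')\big).$$

On the other hand,

$$\begin{aligned}I(W;Y_j^J|\tau)&\le H(Y_j^J)-H(Y_j^J|W,X_j,\tau)\\&=H(Y_j^J)-H(I_j^J|\tau)\\&\le H(Y_j^J)-H(I_j^J)+K\log_pn.\end{aligned}$$

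Divide by $Ln$ and let $L\to\infty$. We obtain $r_j\ge(1-\epsilon')R_j-h(\epsilon')$, which proves the lemma for small $\epsilon'$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

For a row $\lambda=\sum_k\lambda_kD^k$ of Laurent polynomials, write

$$\langle\lambda,Z\rangle=(\lambda Z)^{(0)}=\sum_k\lambda_kZ^{(-k)}.$$

For a set $\mathcal L$ of rows, $\langle\mathcal L,Z\rangle$ denotes the family of these random variables. For an invertible $A$, let

$$\mathcal L(A)=D\,\mathbb F[D]^{1\times r}A.$$

This set is closed under multiplication by $D$, and $\langle\mathcal L(A),Z\rangle$ carries the same information as $(AZ)^{(<0)}$.

Suppose that no $A$ satisfies (4). We enlarge the past one dimension at a time, by elementary modifications of the kind used for vector bundles in [27]. Put $A_0=I$. Given $A_k$, choose a non-zero $c_k$ for which (4) fails and a matrix $G_k\in GL_r(\mathbb F)$ with first row $c_k$. Define

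$$A_{k+1}=\mathrm{diag}(D^{-1},1,\dots,1)\,G_kA_k.$$

With $\mathcal L_k=\mathcal L(A_k)$, we have $\mathcal L_{k+1}=\mathcal L_k\oplus\mathbb F\,c_kA_k$. The choice of the $c_k$ and the chain rule give

$$\sum_iH\big(\langle\mathcal L_n,Z_i\rangle\,\big|\,Z_i^{(<0)},S_i\big)<n\kappa. \tag{11}$$

The space $\mathcal L_0$ consists of all rows with only positive exponents, and it has $\mathbb F$-codimension $n$ in $\mathcal L_n$. Hence

$$E=\mathcal L_n\cap\mathbb F[D^{-1}]^{1\times r}$$

has $\mathbb F$-dimension $n$. All exponents in $A_n$ are at least $-n$, so the exponents occurring in $E$ lie between $1-n$ and $0$. Thus $\langle E,Z_i\rangle$ is a function of $Z_i^{[0,n)}$. By (2),

$$I\big(Z_i^{[0,n)};Z_i^{(<0)}\,\big|\,S_i\big)=H(Z_i^{[0,n)}|S_i)-n\bar H(Z_i|S_i)=o(n).$$

We may therefore remove the past from the conditioning in (11), obtaining

$$\sum_iH\big(\langle E,Z_i\rangle\,\big|\,S_i\big)\le n\kappa+o(n). \tag{12}$$

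Let $\ell=\lceil n/r\rceil$. Requiring the coefficients of $D^{-k}$ to vanish for $0\le k<\ell-1$ imposes $r(\ell-1)<n$ linear conditions. So $E$ contains a non-zero $\lambda$ all of whose exponents are at most $1-\ell$. The rows $\lambda,D\lambda,\dots,D^{\ell-1}\lambda$ then all belong to $E$.

It follows that $\langle E,Z_i\rangle$ includes $\ell$ consecutive symbols of the process $\lambda Z_i$. By (2), the left side of (12) is at least

$$\ell\sum_i\bar H(\lambda Z_i|S_i)\ge\frac{n\theta}{r}.$$

Since $\theta>r\kappa$, this contradicts (12) for large $n$. ∎

## APPENDIX C
## PROOF OF LEMMA 3

Let $\omega=\exp(2\pi\sqrt{-1}/p)$ and $\phi_i(c)=\mathbb E[\omega^{c\xi_i}|\mathcal F_i]$. Given all the $\mathcal F_i$, the $\xi_i$ are independent. By Parseval's identity, the conditional law $P$ of their sum satisfies

$$H(P)\ge-\log_p\sum_xP(x)^2=r-\log_p\Big(1+\sum_{c\ne0}\prod_i|\phi_i(c)|^2\Big).$$

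Taking expectations and using independence,

$$r-\mathbb EH(P)\le\frac1{\ln p}\sum_{c\ne0}\prod_i\mathbb E|\phi_i(c)|^2. \tag{13}$$

Fix $c\ne0$. Let $P_i$ be the law of $c\xi_i$ given $\mathcal F_i$, and let $\epsilon_i=1-\max_aP_i(a)$. Since $1-\cos(2\pi/p)\ge8/p^2$,

$$1-|\phi_i(c)|^2=\sum_{a\ne b}P_i(a)P_i(b)\Big(1-\cos\frac{2\pi(a-b)}p\Big)\ge\frac{8\epsilon_i}{p^2}.$$

Compare $P_i$ with the normalization of the measure that gives weight $1$ to a most likely value and weight $1/(pN)$ to every other value. Non-negativity of relative entropy gives

$$H(P_i)\ln p\le\epsilon_i\ln(pN)+\frac1N.$$

Write $\kappa=\kappa(N,\eta)$, and note that $\kappa\ln p\ge4(\ln2)^2>4/3$. Summing over $i$,

$$\sum_i\mathbb E\epsilon_i\ge\frac{\kappa\ln p-1}{\ln(pN)}\ge\frac{\kappa\ln p}{4\ln(pN)}=\frac{p^2\ln p}4\Big(s+\ln\frac1\eta\Big).$$

Consequently,

$$\prod_i\mathbb E|\phi_i(c)|^2\le\exp\Big(-2\Big(s+\ln\frac1\eta\Big)\ln p\Big)\le p^{-2s}\eta.$$

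The right side of (13) is therefore at most $\eta/(p^s\ln p)\le\eta$. ∎

## APPENDIX D
## PROOF OF LEMMA 4

By continuity we may assume that each $V_i$ is uniform on a list $V_{i,0},\dots,V_{i,Q-1}$, with repetitions allowed. Let $G_{i,a}$ be a polynomial basis matrix of $V_{i,a}$. Put $n=\ell Q^K$. Below, $O(1)$ denotes a quantity bounded independently of $\ell$ and $\tau$.

We use the nested protocol sequences of Massey and Mathys [12]. Source-$i$ divides its block into intervals of $\ell Q^{i-1}$ slots and labels them cyclically by $0,\dots,Q-1$. In an interval with label $a$ it sends $G_{i,a}u$. Here $u$ is supported on the interval and vanishes in its last $O(1)$ slots, so that $G_{i,a}u$ stays inside the interval. The choices of $u$ for one block form an $\mathbb F$-space $\mathcal U_i$.

For all offsets, any $\ell Q^i$ consecutive slots contain each combination of labels of the first $i$ sources exactly $\ell$ times. Indeed, the sequence of combinations has period $\ell Q^i$, so we may move the window to the start of an interval of source-$i$. It then splits into $Q$ intervals, one for each label of that source, and induction on $i$ applies to each of them.

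Fix $j$ and $\tau$. Cut one block of source-$j$ wherever any source starts a new interval. This gives $O(1)$ segments. Consider a segment of length $t$ with labels $(a_1,\dots,a_K)$, and let $\Lambda$ be a polynomial basis of the annihilator of $\sum_{i\ne j}M_{ij}V_{i,a_i}$. After the first $O(1)$ slots of the segment,

$$\Lambda Y_j=\Lambda M_{jj}G_{j,a_j}u,$$

and these outputs involve only the symbols of $u$ in that segment.

The rank $\rho$ of $\Lambda M_{jj}G_{j,a_j}$ equals the difference of dimensions in (7) for these labels. A non-singular $\rho\times\rho$ submatrix acts injectively on finitely supported sequences. Taking $u$ supported away from the ends of the segment, we see that the outputs have $\mathbb F$-rank at least $\rho t-O(1)$ as a function of $u$.

Summing over the segments, sink-$j$ can compute an $\mathbb F$-linear function $\Phi_\tau$ on $\mathcal U_j$ of rank at least $n\,\mathbb E\rho-O(1)$. Choose a uniformly random linear map $\mathbb F^k\to\mathcal U_j$. Its composition with $\Phi_\tau$ fails to be injective with probability at most $p^{k-\operatorname{rank}\Phi_\tau}$. There are $n^K$ values of $\tau$, so one map works for all of them with $k=n\,\mathbb E\rho-O(\log n)$. Letting $\ell\to\infty$ proves the lemma. ∎

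## APPENDIX E
## PROOF OF THEOREM 2

The first inclusion is Lemma 4. The set $\mathcal R$ is closed, and is preserved by decreasing rates. By Lemma 1 it therefore suffices to show that $(r_1,\dots,r_K)/\gamma\in\mathcal R$ for any independent stationary inputs.

Let $T=2B(K,\frac1{2K})$, so that $T>4$ and $\gamma=6sT$. Choose the $V_i$ independently as follows. With probability $\frac1{4K}$, let $V_i$ be the whole space. Otherwise let $V_i=V_i(u_i)$, with $u_i$ uniform on $[0,T]$. The possible values form a chain of at most $s+1$ subspaces.

Fix $j$ with $r_j>0$. Put $x=\min(1,Kr_j)$, and take $\Lambda_j$ from Lemma 5 with $\eta=x/(2K)\le r_j/2$. Let

$$a_i=\Pr(\Lambda_jM_{ij}V_i\ne0).$$

If $\Lambda_j$ annihilates all the interference but not $M_{jj}V_j$, then the difference of dimensions in (7) is at least $1$. So the right side of (7) is at least $a_j\prod_{i\ne j}(1-a_i)$.

*The desired signal.* By (8), $\bar H(\Lambda_jM_{jj}X_j)\ge r_j/2>0$. Hence $\Lambda_jM_{jj}V_j\ne0$ when $V_j$ is the whole space. By Lemma 6 the same holds when $u_j<r_j/(2s)$. Therefore

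$$a_j\ge\max\Big\{\frac1{4K},\frac{r_j}{2sT}\Big\}. \tag{14}$$

*The interference.* Since $V_i(u)=0$ for $u\ge1$, we have $a_i\le\frac1{4K}+\frac1T\le\frac12$. Lemma 6 also gives

$$a_i\le\frac1{4K}+\frac{\bar H(\Lambda_jM_{ij}X_i)}T.$$

By (8) and (5),

$$\sum_{i\ne j}a_i\le\frac14+\frac{B(K,\eta)}T\le\frac34+\frac12\ln\frac1x.$$

Using $1-a\ge4^{-a}$ on $[0,\frac12]$, we get

$$\prod_{i\ne j}(1-a_i)\ge4^{-3/4}x^{\ln2}\ge\frac x3. \tag{15}$$

If $r_j\ge1/K$, then $x=1$, and (14) and (15) give a rate of at least $r_j/(6sT)$. Otherwise $x=Kr_j$, and they give at least $r_j/12$. In both cases the rate is at least $r_j/\gamma$. ∎

## APPENDIX F
## PROOF OF THEOREM 3

*Part 1.* The inequality of Shamai and Wyner [16] states that independent stationary binary processes satisfy

$$\psi\big(\bar H(Z+Z')\big)\le\psi\big(\bar H(Z)\big)\,\psi\big(\bar H(Z')\big).$$

A non-zero scalar filter preserves entropy rate, and $\psi$ is decreasing. Since $r_i\le\bar H(X_i)\le1$ and $\bar H(I_j)\le1-r_j$,

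$$\psi(1-r_j)\le\psi\big(\bar H(I_j)\big)\le\prod_{i\in\mathcal N_j}\psi\big(\bar H(X_i)\big)\le\prod_{i\in\mathcal N_j}\psi(r_i).$$

The set defined by (9) is closed and is preserved by decreasing rates. Lemma 1 completes the proof.

*Part 2.* Choose $R_i'>R_i$ for all $i$, still satisfying (9) strictly. Set $M_{ij}=1$ for $i\in\mathcal N_j$, and let $X_i$ be i.i.d. Bernoulli with parameter $h^{-1}(R_i')$. Then $I_j$ is i.i.d., and the strict form of (9) says that $R_j'+\bar H(I_j)<1$.

Choose $M_{jj}=g$ uniformly among the binary polynomials of degree less than $L$. From $X_j^{(<0)}$ and $Y_j^{[0,L)}$ one can compute

$$y=gx+z\pmod{D^L},$$

where $x$ and $z$ are the polynomials with coefficients $X_j^{[0,L)}$ and $I_j^{[0,L)}$. With probability tending to one, these lie in typical sets $\mathcal T$ and $\mathcal T'$ with $|\mathcal T||\mathcal T'|2^{-L}\to0$.

If $x'$ and $x$ have different constant terms, then $x-x'$ is a unit modulo $D^L$, so $g(x-x')$ is uniform. The probability that some such $x'\in\mathcal T$ has $y-gx'\in\mathcal T'$ is thus at most $|\mathcal T||\mathcal T'|2^{-L}$. Hence $X_j^{(0)}$ can be recovered with vanishing error probability. By Fano's inequality and (2), for large $L$ some $g$ gives

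$$\bar H(X_j|Y_j)\le H\big(X_j^{(0)}\,\big|\,X_j^{(<0)},Y_j^{[0,L)}\big)<R_j'-R_j.$$

Fix such a $g$ for each $j$. Then $r_j=\bar H(X_j)-\bar H(X_j|Y_j)>R_j$, and in particular $g\ne0$.

Now draw independent random codebooks from these Bernoulli laws. For any offsets, a block of source-$j$ overlaps $n$ distinct codebook entries of each other source. Averaged over the codebooks, its interference is therefore i.i.d. with the law used above.

After discarding the first $L$ outputs of the block, sink-$j$ sees a point-to-point channel that involves only the current codeword. By the Shannon–McMillan–Breiman theorem, its normalized information density converges to $r_j$. Shannon's random coding bound [28] gives vanishing error at rate $R_j<r_j$. Averaging over offsets and sinks yields deterministic codebooks.

*Part 3.* The function $\varphi=-\ln\psi$ is convex and increasing, and (9) becomes

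$$\sum_{i\ne j}\varphi(R_i)\le\varphi(1-R_j).$$

As $x\to0$, we have $\varphi(x)\sim2x/\log_2(1/x)$ and $\varphi(1-x)\sim\frac12\ln(1/x)$. For fixed $c>0$ and $x\sim c\ln K\log_2K/K$, it follows that

$$(K-1)\varphi(x)\sim2c\ln K,\qquad\varphi(1-x)\sim\tfrac12\ln K. \tag{16}$$

For $c<\frac14$ and large $K$, the equal rates $x$ satisfy (9) strictly, and Part 2 applies.

Conversely, let $R\in\mathcal C$ have sum at least $\Sigma=c\ln K\log_2K$. Take $j$ with $R_j$ largest, so that $\Sigma/K\le R_j\le1$. Convexity and monotonicity give

$$(K-1)\,\varphi\Big(\frac{\Sigma-1}{K-1}\Big)\le\varphi\Big(1-\frac\Sigma K\Big).$$

By (16), this fails for $c>\frac14$ and large $K$. ∎

## APPENDIX G
## PROOF OF THEOREM 4

Condition 3) implies 1) by Lemma 4, and 1) implies 2). To prove that 2) implies 3), put $\epsilon=\frac15$ and choose $N$ with $B(N,\epsilon)\le\epsilon N$. Set

$$\delta=\frac{\epsilon}{2N+1},\qquad\delta_0=\frac\delta2.$$

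By Lemma 1 there are independent stationary inputs with all $r_j\ge s/2-\delta$. For $i\ne j$ they satisfy

$$\frac s2-\delta\le\bar H(X_i)\le\bar H(I_j)\le\frac s2+\delta,\qquad\bar H(Y_j)\ge s-2\delta. \tag{17}$$

*Step 1: each input is close to a convolutional code.* Fix $i$, and choose $j,k$ so that $i,j,k$ are distinct. Put $Z=M_{ij}X_i$ and $Z'=M_{kj}X_k$. Adding an independent process cannot reduce entropy rate, so (17) gives

$$\bar H(Z'+Z)-\bar H(Z')\le2\delta.$$

For independent $A_1,A_2,A_3$, data processing gives the Kaimanovich–Vershik inequality [25]

$$H(A_1+A_2+A_3)-H(A_1+A_2)\le H(A_1+A_3)-H(A_1).$$

Applied to windows, it shows that each independent copy of $Z$ added to $Z'$ increases the entropy rate by at most $2\delta$. Since $M_{ij}$ is non-singular, the sum of $N$ independent copies of $X_i$ has entropy rate at most $s/2+(2N+1)\delta=s/2+\epsilon$.

Apply Theorem 1 to these copies, with $\eta=\epsilon$. We obtain a subspace $\Gamma_i$ with

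$$\bar H(\Gamma_iX_i)\le\epsilon,\qquad s-\dim\Gamma_i\le\frac s2+2\epsilon. \tag{18}$$

By (3) and (17), also $s-\dim\Gamma_i\ge s/2-\delta-\epsilon$. The integer $\dim\Gamma_i$ is thus at distance less than $\frac12$ from $s/2$. Hence $s$ is even and $\dim\Gamma_i=s/2$. Let $V_i$ be the common kernel of $\Gamma_i$.

*Step 2: the codes are aligned.* Fix $j$ and some $i\ne j$. Let $U_j=M_{ij}V_i$, whose annihilator is $\Lambda=\Gamma_iM_{ij}^{-1}$. Conditioning on all inputs other than $X_i$ gives

$$\bar H(I_j|\Lambda I_j)\ge\bar H(X_i|\Gamma_iX_i)\ge\frac s2-\delta-\epsilon.$$

By (17), $\bar H(\Lambda I_j)\le2\delta+\epsilon\le2\epsilon$. Therefore $\bar H(\Lambda M_{kj}X_k)\le2\epsilon$ for every $k\ne j$.

If some $\lambda\in\Lambda M_{kj}$ were outside $\Gamma_k$, then (3) and (18) would give

$$\bar H(X_k)\le\bar H(\Gamma_kX_k)+\bar H(\lambda X_k)+\frac s2-1\le\frac s2-1+3\epsilon,$$

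contrary to (17). Comparing dimensions, $\Lambda M_{kj}=\Gamma_k$. That is, $M_{kj}V_k=U_j$.

*Step 3: the desired code is complementary.* By (3) and (17),

$$\bar H(\Lambda M_{jj}X_j)\ge\bar H(\Lambda Y_j)-\bar H(\Lambda I_j)\ge\frac s2-2\delta-2\epsilon\ge\frac s2-3\epsilon.$$

By (3) and (18),

$$\bar H(\Lambda M_{jj}X_j)\le\epsilon+\frac s2-\dim(\Lambda M_{jj}\cap\Gamma_j).$$

The intersection has dimension at most $4\epsilon<1$, so it is zero. It is the annihilator of $M_{jj}^{-1}U_j+V_j$. Hence $U_j+M_{jj}V_j=\mathbb F(D)^s$, and the sum is direct because both terms have dimension $s/2$. ∎

## APPENDIX H
## PROOF OF COROLLARY 1

Let $\mathbb L=\mathbb F_{p^d}(D)$. After rescaling, the equations (10) on the spanning tree force all $V_i$ and $U_j$ to equal one subspace $V$. The other cross equations say exactly that $V$ is an $\mathbb L$-subspace of $\mathbb F_q(D)$.

So (10) asks for an $\mathbb L$-subspace $V$ with $V\oplus gV=\mathbb F_q(D)$ for each rescaled direct gain $g$. This requires that $m/d$ be even and that no $g$ lie in $\mathbb L$.

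Conversely, let $m/d=2k$ and suppose that no $g$ lies in $\mathbb L$. We need $v_1,\dots,v_k$ such that $v_1,gv_1,\dots,v_k,gv_k$ is an $\mathbb L$-basis for every $g$. For each $g$ this is the non-vanishing of a polynomial in the coordinates of the $v_l$. As $\mathbb L$ is infinite, it suffices to treat one $g$ at a time.

Choose the $v_l$ successively. Let $U$ be the $\mathbb L$-span of the pairs chosen so far, and assume that it has codimension at least two. Suppose that no $v$ makes $v$ and $gv$ independent modulo $U$. Then for every $v\notin U$ there is $c(v)\in\mathbb L$ with $gv\equiv c(v)v\pmod U$.

If $v,w$ are independent modulo $U$, considering $v+w$ shows that $c(v)=c(w)$. Since the codimension is at least two, $c(v)$ is a constant $c$. The vectors outside $U$ span the whole space, so $(g-c)\mathbb F_q(D)\subseteq U$. This is impossible, because $g\ne c$. The construction therefore continues until it yields a basis. ∎

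## APPENDIX I
## PROOF OF THEOREM 5

*The base network.* By introducing new unknowns, rewrite the system using only equations of the forms

$$x_k+x_l=x_i,\qquad x_kx_i=x_l,\qquad x_k=x_i,\qquad x_i=c\quad(c\in\mathbb F[D]).$$

With copies of unknowns and unused indices, we may associate three distinct indices $k,l,i$ with every equation. Each equation can then be written as

$$[1\ \ x_k\ \ x_l]\;P\;[1\ \ x_i]^T=0$$

for a $3\times2$ matrix $P$ over $\mathbb F[D]$.

Create one session for each unknown and one for each equation, $K_0$ in all. Let every $M_{jj}$ have a $1$ in its top left entry and zeros elsewhere. If session $j$ belongs to the equation displayed above, put

$$M_{kj}=\begin{bmatrix}0&-1\\1&0\\0&0\end{bmatrix},\qquad M_{lj}=\begin{bmatrix}0&-1\\0&0\\1&0\end{bmatrix},\qquad M_{ij}=P.$$

All other cross matrices are zero. Consider the following conditions on rows $\lambda_j$ and columns $v_i$ over $\mathbb F(D)$:

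$$\lambda_jM_{jj}v_j\ne0,\qquad\lambda_jM_{ij}v_i=0\quad(i\ne j). \tag{19}$$

The first condition lets us scale the vectors to $v_i=[1\ x_i]^T$ and $\lambda_j=[1\ a_j\ b_j]$. At an equation session, the second then says that $a_j=x_k$, that $b_j=x_l$, and that the equation holds. So (19) is solvable exactly when the system is.

*Amplification.* Replace each session by $N$ copies, giving $K=NK_0$ sessions. Every copy keeps its direct matrix. For $i\ne j$, every copy of source-$i$ reaches every copy of sink-$j$ through $M_{ij}$. Different copies of the same session do not interfere.

Suppose that (19) is solvable. Give every copy of source-$i$ the subspace spanned by $v_i$. Lemma 4 shows that $C_{\rm sym}\ge1$. Equality holds because the direct matrices have rank one.

Now suppose that (19) is not solvable. Take any independent stationary inputs, and apply Lemma 5 at every sink with $\eta=1/K$. Write $B=B(K,1/K)$, with $s=3$.

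Select one copy of each base session, uniformly and independently. By (8), the sum of $\bar H(\Lambda_jM_{ij}X_i)$ over the ordered pairs of distinct selected sessions has expectation at most

$$u=\frac{K_0B}N=\frac{K_0^2B}K.$$

Fix a selection for which this sum is at most $u$. Lemma 6 gives $\Lambda_jM_{ij}V_i(u)=0$ for all selected $i\ne j$.

If every selected session had $r_j>3u+1/K$, then (8) and Lemma 6 would give $\Lambda_jM_{jj}V_j(u)\ne0$ for each of them. We could then choose $\lambda_j\in\Lambda_j$ and $v_j\in V_j(u)$ satisfying (19), which is a contradiction. By Lemma 1,

$$C_{\rm sym}\le\frac{3K_0^2B(K,1/K)+1}K.$$

For fixed $p$, (5) gives $B(K,1/K)=O(\ln^2K)$ with an explicit constant. We can therefore compute an arbitrarily large $N$ for which the right side is at most $(\ln K)^3/K<1$.

An estimate $\hat C$ as in the statement would exceed $(\ln K)^3/K$ exactly when the system is solvable. This would contradict the theorem of Pheidas and Videla. ∎
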